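# DOUBLY LOGARITHMIC COMPLEXITY OF PATH FOLLOWING FOR SEMIDEFINITE PROGRAMS WITH A RANDOM OBJECTIVE OR A BOUNDED COMPLEMENTARITY DEFECT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strictly feasible semidefinite program of order $n$ with arbitrary constraints, and perturb only its objective, by uniform noise of size $\sigma$. We prove that, outside an event of probability $\eta$, the primal central path (if it exists) satisfies $\|X(\mu)-X(0)\|_F\le n^{O(n^2)}\mu/(\sigma\eta)$ for all $\mu>0$. The constant does not depend on the constraints. Consequently, from a well centered start of norm $\chi$, a predictor-corrector algorithm reduces $\mu$ from $\mu_0$ to $\epsilon$ in $n^{O(1)}(\log(2+\chi/(\sigma\eta))+\log\log(\mu_0/\epsilon))$ iterations. Without any perturbation, it needs $n^{O(1+\tau^2)}(\log(2+\chi/\gamma)+\log\log(\mu_0/\epsilon))$ iterations if, for some optimal pair, $X^*+Z^*$ has at most $\tau$ eigenvalues below $\gamma$. For rational data, fixed $\tau$, and $\sigma,\eta,\gamma$ at most exponentially small, either bound yields the exact rank of $X(0)$ and the sign of any rational affine function at $X(0)$ in polynomially many arithmetic operations. In both settings the sign problem is polynomial time equivalent to PosSLP.

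**Key words.** Semidefinite programming, central path, error bound, superlinear convergence, finite termination.

**AMS subject classifications.** 90C22, 90C51, 90C60, 14P10.

## 1. Introduction

Interior point methods solve a semidefinite program (SDP) to accuracy $\epsilon$ in a number of iterations proportional to $\log(1/\epsilon)$, and some of them are much faster near the optimum. A basic result of this kind is due to Luo, Sturm and Zhang [13]. Assuming strict complementarity, they proved that the central path satisfies

$$\|X(\mu)-X(0)\|=O(\mu), \tag{1.1}$$

and likewise on the dual side. They interpreted (1.1) as a Hoffman error bound restricted to the path, and derived superlinear convergence from it without assuming nondegeneracy. Quadratic convergence was obtained in [12] with another search direction. Without strict complementarity, only Hölder estimates hold in general [5]. In that case Mohammad-Nezhad, Sampourmahani and Terlaky [15] have recently proved superlinear convergence under a regularity condition on a higher order predictor.

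These results are asymptotic. They give $O(\log\log(1/\epsilon))$ iterations once a local phase has begun, but its beginning depends on the instance. In [13], for example, the constant in (1.1) comes from the inverse function theorem and an argument by contradiction. Real algebraic geometry gives global bounds of order $\log\log(1/\epsilon)$, at a cost exponential in the dimension [18]. Even in linear programming, methods that follow the path by line segments in a wide neighborhood can need exponentially many iterations while $\log\log(1/\epsilon)$ is polynomial in the dimension [2]. This raises the question of when superlinear convergence is a polynomial complexity statement.

We give two answers. The first is that this happens for every strictly feasible system of constraints and most objectives. If the entries of the objective are perturbed by independent uniform noise of size $\sigma$, then outside an event of probability $\eta$ the bound (1.1) holds along the whole primal path, with constant $n^{O(n^2)}/(\sigma\eta)$ (Theorem 3.4). The constraints are left untouched and may be degenerate or arbitrarily ill conditioned. Only the logarithm of the constant enters the iteration count. From a well centered start of norm $\chi$, the usual tangent predictor with repeated correctors then needs

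$$n^{O(1)}\Bigl(\log\bigl(2+\tfrac{\chi}{\sigma\eta}\bigr)+\log\log\tfrac{\mu_0}{\epsilon}\Bigr)$$

iterations (Theorem 6.4).

The second answer involves no randomness and allows strict complementarity to fail. Suppose that $X^*+Z^*$ has at most $\tau$ eigenvalues below $\gamma$ for some optimal pair; we call $\tau$ the complementarity defect at level $\gamma$. These eigenvalues may be zero or arbitrarily small. With an additional extrapolation step, and again from a well centered start, the algorithm needs

$$n^{O(1+\tau^2)}\Bigl(\log\bigl(2+\tfrac{\chi}{\gamma}\bigr)+\log\log\tfrac{\mu_0}{\epsilon}\Bigr)$$

iterations (Theorem 6.5). It is not told $\sigma,\eta,\tau$ or $\gamma$.

One motivation given in [13] for superlinear convergence is that SDP lacks the finite termination procedures of linear programming. Our bounds supply a substitute. For rational data in either setting, with $\tau$ fixed and $\sigma,\eta,\gamma$ at most exponentially small, exact questions about the optimal solution are decided in polynomially many arithmetic operations (Theorem 7.1). In the Turing model this means polynomial time with an oracle for PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer [4]. Following Tarasov and Vyalyi [21], we also show that these questions are as hard as PosSLP. General SDP feasibility is known to lie in the counting hierarchy [14], and we do not settle its complexity.

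Qualitative regularity is known for generic SDP data [1] and for generic objectives over a fixed semialgebraic convex set [7]. Quantitative studies such as [10, 20] perturb the constraints, which can remove degeneracy altogether. Our proof of the error bound varies one coefficient at a time, as in the isolation lemma [16]. The division of the path into long regular stretches and short transitions goes back to Vavasis and Ye [22], and its comparison with a simpler curve is used for linear programming in [3].

Section 2 fixes the setting and quotes the tools that we need. Section 3 proves the error bound. Section 4 shows that, in both settings, the path stays close to an algebraic curve of controlled degree. The algorithm is stated in Section 5 and analyzed in Section 6. Section 7 treats finite termination, and Section 8 concludes.

**Notation.** Throughout, $n\ge2$ and $\mathcal S$ is the space of symmetric $n\times n$ matrices, with $X\bullet Y=\operatorname{tr}XY$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $X\succ0$ we put $\|Y\|_X=\|X^{-1/2}YX^{-1/2}\|_F$. The lower triangular matrix $\operatorname{low}(V)$ is defined by $V=\operatorname{low}(V)+\operatorname{low}(V)^T$. From here on, $c$ and the constants in $O(\cdot)$ are absolute.

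## 2. Problem formulation

We consider the pair

$$\text{(P)}\quad \min\{C\bullet X:\ A^{(i)}\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},$$

$$\text{(D)}\quad \max\Bigl\{b^Ty:\ Z=C-\sum_i y_iA^{(i)}\succeq0\Bigr\}.$$

Let $\mathcal X$ be the affine space defined by the equations of (P), and let $\mathcal L$ be its direction space. The dual slacks range over $C+\mathcal L^\perp$.

**Assumption 2.1.** *Both* (P) *and* (D) *have positive definite feasible points.*

For $\mu>0$ there is then a unique feasible pair with $X(\mu)Z(\mu)=\mu I$. It depends analytically on $(\mu,C)$. As $\mu\to0$, $X(\mu)$ converges to an optimal solution $X(0)$ [11].

For a positive definite $X\in\mathcal X$, define

$$\delta(X,\mu)=\min_{Z\in C+\mathcal L^\perp}\|I-X^{1/2}ZX^{1/2}/\mu\|_F .$$

If $\delta(X,\mu)\le1/2$, the minimizing $Z$ is feasible and $X\bullet Z\le 2n\mu$. A *corrector step* for $\mu$ replaces $X$ by $X^+=X+D$, where $D\in\mathcal L$ minimizes $(C/\mu-X^{-1})\bullet D+\frac12\|D\|_X^2$. For $\delta=\delta(X,\mu)<1$ and $0<\theta\le1$, it is standard that $X^+\succ0$ and

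$$\delta(X^+,\mu)\le\delta^2,\qquad \|X-X(\mu)\|_X\le\frac{\delta}{1-\delta},\qquad \delta(X,\theta\mu)\le\frac{\delta+(1-\theta)\sqrt n}{\theta}; \tag{2.1}$$

see [9] and [17, Section 4.1]. As in [13], the algorithm is given a well centered start.

**Assumption 2.2.** *A strictly feasible $X^0$ and a number $\mu_0>0$ with $\delta(X^0,\mu_0)\le1/4$ are given.*

The *norm of the start* is $\chi=\|X^0\|+\|\mu_0(X^0)^{-1}\|$. By (2.1), both $\|X(\mu_0)\|$ and $\|Z(\mu_0)\|$ are at most $2\chi$.

We say that a subset of $\mathbb R^\ell$ has *degree at most* $\Delta$, where $\Delta\ge2$, if it is a Boolean combination of sign conditions on nonconstant real polynomials whose degrees add up to at most $\Delta$. The degree of a function is that of its graph. We use quantifier elimination in the following form [6, Theorem 14.16].

**Theorem 2.3.** *Consider a first order formula over $\mathbb R$ with quantifier blocks of sizes $k_1,\dots,k_w$, whose polynomials have degrees adding up to at most $\Delta$. Suppose that $w$ and the number of free variables are $O(1)$. Then the formula defines a set of degree $\Delta^{O(k_1\cdots k_w)}$. If the input coefficients are integers of at most $L$ bits, the output coefficients can be taken to be integers of $L\Delta^{O(k_1\cdots k_w)}$ bits.*

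The degree bound does not depend on the values of the coefficients. A subset of $\mathbb R$ of degree at most $\Delta$ is a union of at most $2\Delta+1$ points and open intervals. A function $f$ of one variable of degree at most $\Delta$ satisfies $Q(u,f(u))=0$ for a nonzero polynomial $Q$ of degree at most $\Delta$, because its graph has no interior. Such a function is continuously differentiable outside a finite set.

## 3. An error bound along the central path

For an invertible matrix $F$, let $\mathcal P_F$ be the orthogonal projector of $\mathcal S$ onto $F^{-1}\mathcal LF^{-T}$. Take $F$ to be the lower triangular Cholesky factor of $X(\mu)$, and put

$$V=\mathcal P_F I .$$

Since $V\perp I-V$,

$$0\le\operatorname{tr}V=\|V\|_F^2\le n. \tag{3.1}$$

The first lemma identifies $V$ as the scaled velocity of the path. It also expresses the unscaled velocity as a logarithmic derivative with respect to the objective.

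**Lemma 3.1.** *Let $X=X(\mu,u)$ be the central path for the objective $C+uE$, where $E\in\mathcal S$. Then*

$$\mu\,\partial_\mu X=FVF^T,\qquad \mu\,\partial_\mu\log\det X=\operatorname{tr}V,\qquad \partial_u\log\det X=-E\bullet\partial_\mu X .$$

*Proof.* Both partial derivatives of $X$ lie in $\mathcal L$, and $(C+uE)/\mu-X^{-1}\in\mathcal L^\perp$. Differentiating the latter relation shows that

$$X^{-1}(\mu\,\partial_\mu X)X^{-1}-X^{-1}\in\mathcal L^\perp,\qquad X^{-1}(\partial_uX)X^{-1}+E/\mu\in\mathcal L^\perp .$$

Hence $F^{-1}(\mu\,\partial_\mu X)F^{-T}=V$ and $F^{-1}(\partial_uX)F^{-T}=-\mathcal P_F(F^TEF)/\mu$. Now take traces and use $I\bullet\mathcal P_F(F^TEF)=V\bullet F^TEF$. □

An algebraic function cannot have a large logarithmic derivative on a long interval, whatever its coefficients are.

**Lemma 3.2.** *Let $f$ be a positive, continuously differentiable function of degree at most $\Delta$ on a bounded interval $J$. If $|f'/f|\ge\kappa>0$ on $J$, then $J$ has length at most $\Delta^{O(1)}/\kappa$.*

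*Proof.* Write the equation of $f$ as $\sum_j a_j(u)f(u)^j=0$, keeping only the nonzero polynomials $a_j$. Together they have at most $\Delta(\Delta+1)$ complex roots. Cut $J$ at the real parts of these roots. Let $J'$ be the middle third of the longest piece, and fix $u_0\in J'$.

On $J'$ the distance to any root varies by a factor of at most $2$. Therefore

$$2^{-\Delta}\le|a_j(u)/a_j(u_0)|\le2^\Delta\qquad(u\in J').$$

At each $u\in J'$, the two terms of the equation that are largest in absolute value differ by a factor of at most $\Delta$. Thus $\log f(u)$ is within $2\Delta\log2+\log\Delta\le3\Delta$ of one of the numbers

$$\frac{\log|a_i(u_0)/a_j(u_0)|}{j-i},\qquad i<j.$$

There are at most $\Delta^2$ such numbers, so $(\log f)(J')$ has measure at most $6\Delta^3$. On the other hand, it is an interval of length at least $\kappa|J'|$. □

For a fixed $\mu$, these two lemmas bound the velocity for most objectives. The exceptional objectives depend on $\mu$, however, and we need all values of $\mu$ at once. We therefore let $\mu$ vary with the objective and control the resulting extra term by (3.1).

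**Lemma 3.3.** *Let* (P) *be strictly feasible, let $C,E\in\mathcal S$ and let $\kappa>0$. Let $U$ be the set of $u\in\mathbb R$ for which the objective $C+uE$ has a strictly feasible dual and*

$$\sup_{\mu>0}|E\bullet\partial_\mu X(\mu,u)|>\kappa .$$

*Then $U$ is a union of at most $\Delta_n$ intervals, each of length at most $\Delta_n/\kappa$. Here $\Delta_n=n^{O(n^2)}$ depends only on $n$.*

*Proof.* The central path and its derivative are defined by $O(n^2)$ polynomial conditions in $O(n^2)$ variables. By Theorem 2.3, the map

$$(u,\mu)\mapsto(\det X,\ E\bullet\partial_\mu X)$$

has degree $n^{O(n^2)}$. Every set and function below is defined from this map by a formula with $O(1)$ variables, and so also has degree $n^{O(n^2)}$. In particular, the open set $U$ has $n^{O(n^2)}$ components.

Let $J\subset U$ be a compact interval. By compactness, there is a compact interval in $(0,\infty)$ that contains, for each $u\in J$, some $\mu$ with $|E\bullet\partial_\mu X(\mu,u)|\ge\kappa$. Let $\mu(u)$ be the least such value in that interval, and put $\psi(u)=\det X(\mu(u),u)$. Outside a set of $n^{O(n^2)}$ points, both functions are continuously differentiable, and Lemma 3.1 gives

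$$\frac{\psi'(u)}{\psi(u)}=-E\bullet\partial_\mu X+(\operatorname{tr}V)\,\frac{\mu'(u)}{\mu(u)} .$$

By (3.1), at least one of $|\psi'/\psi|$ and $|\mu'/\mu|$ is at least $\kappa/(n+1)$. Up to finitely many points, $J$ is therefore a union of $n^{O(n^2)}$ intervals, on each of which one of these two inequalities holds throughout. Lemma 3.2 bounds the length of each by $n^{O(n^2)}/\kappa$. □

A *$\sigma$-perturbation* of $C^0\in\mathcal S$ is a random symmetric matrix obtained by adding independent variables, uniform on $[-\sigma,\sigma]$, to the entries on and above the diagonal.

**Theorem 3.4.** *Let the constraints of* (P) *be strictly feasible and otherwise arbitrary. Let $C$ be a $\sigma$-perturbation of any $C^0\in\mathcal S$, and let $0<\eta<1$. Outside an event of probability at most $\eta$, either* (D) *is not strictly feasible or*

$$\|X(\mu)-X(0)\|_F\le\frac{n^{cn^2}}{\sigma\eta}\,\mu\qquad\text{for all }\mu>0. \tag{3.2}$$

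*The same holds if the noise is uniform on $M\ge n^{cn^2}/\eta$ equally spaced points running from $-\sigma$ to $\sigma$.*

*Proof.* Put $\kappa=n^2\Delta_n^2/(\sigma\eta)$. Fix $i\le j$ and condition on the noise in all other entries. Apply Lemma 3.3 to the matrix $E$ with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere.

An interval of length $l$ has probability at most $l/(2\sigma)+1/M$, where $1/M=0$ in the continuous case. Hence the probability that (D) is strictly feasible and $\sup_\mu|X'_{ij}(\mu)|>\kappa$ is at most

$$\frac{\Delta_n^2}{2\sigma\kappa}+\frac{\Delta_n}{M}\le\frac{\eta}{n^2}.$$

Outside the union of these events, $\|X'(\mu)\|_F\le n\kappa$ for all $\mu$ whenever the path exists. Integration gives (3.2). □

**Example.** Take $X=\operatorname{diag}(x_1,x_2)$ with the constraint $x_2-x_1=\xi>0$, and any objective near $x_1+x_2$. Then $X(0)=\operatorname{diag}(0,\xi)$, and $X^*+Z^*$ has the eigenvalue $\xi$, which may be arbitrarily small. So perturbing the objective does not make the problem well conditioned. Moreover, $z_2(\mu)/\mu\to1/\xi$. Thus (3.2) has no counterpart for the dual path under this perturbation.

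## 4. Algebraic models of the central path

In this section we normalize the problem, by a congruence and a scaling of the objective, so that $\mu_0=1$ and $X(1)=Z(1)=I$. A further orthogonal change of basis makes any chosen optimal pair diagonal: $X^*=\operatorname{diag}(x_i)$ and $Z^*=\operatorname{diag}(z_i)$. Throughout, $0<\mu\le1$.

Let $G=G(\mu)$ be a continuous family of lower triangular matrices with positive diagonal. Define

$$W=G^{-1}X(\mu)G^{-T},\qquad \hat B=(\mathrm{Id}-\mathcal P_G)(G^{-1}G^{-T}),\qquad \hat C=\mathcal P_G(G^TG)/\mu .$$

Since $I$ is both primal and dual feasible,

$$(\mathrm{Id}-\mathcal P_G)W=\hat B,\qquad \mathcal P_G(W^{-1})=\hat C. \tag{4.1}$$

We call $G$ a *$(\Gamma,\Delta)$-model*, where $\Gamma\ge2$, if two conditions hold:

1. $\Gamma^{-1}I\preceq W\preceq\Gamma I$ for all $\mu$.
2. Every entry of $\mathcal P_G$, $\hat B$ and $\hat C$, in a fixed orthonormal basis of $\mathcal S$, has degree at most $\Delta$ as a function of $\mu$.

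By Cramer's rule, these entries are rational functions of $(\mu,G)$ of degree $n^{O(1)}$ with nonvanishing denominators. The point of the definition is that a model may have low degree even when the path itself has exponential degree.

We construct two models. Both rely on the next estimate, whose proof is the orthogonality argument of [13, Lemma 3.2].

**Lemma 4.1.** *Put $\tilde X=(1-\mu)X^*+\mu I$ and $\tilde Z=(1-\mu)Z^*+\mu I$. Then $\operatorname{tr}(X^*+Z^*)=n$ and*

$$\tilde X\preceq2nX(\mu),\qquad X(\mu)\bullet\tilde Z\le2n\mu .$$

*Proof.* The trace identity follows from $X^*-I\perp Z^*-I$, and it gives $\tilde X\bullet\tilde Z=n\mu$. Since $X(\mu)-\tilde X\perp Z(\mu)-\tilde Z$,

$$X(\mu)\bullet\tilde Z+\mu\,\tilde X\bullet X(\mu)^{-1}=2n\mu .$$

Both terms are nonnegative, and the claims follow. □

**Lemma 4.2.** *If $X(\mu)\preceq X^*+\kappa\mu I$ for all $\mu$, where $\kappa\ge0$, then*

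$$G=\operatorname{diag}\bigl(\sqrt{\max(x_i,\mu)}\bigr) \tag{4.2}$$

*is a $(2n^2+\kappa,\ n^{O(1)})$-model.*

*Proof.* The hypothesis gives $X(\mu)\preceq(1+\kappa)G^2$. Since $x_i\le n$, we have $\tilde X\succeq G^2/n$, so $X(\mu)\succeq G^2/(2n^2)$ by Lemma 4.1. On each of at most $n+1$ intervals, every entry of $G$ is constant or equal to $\sqrt\mu$. The degree bound follows from Theorem 2.3. □

In the second model, the path is replaced by the solution of a convex problem in which only a $\tau\times\tau$ matrix enters nonquadratically.

**Lemma 4.3.** *Let $0<\gamma\le1$, and suppose that $x_i+z_i<\gamma$ for at most $\tau$ indices. Then there is a $(24n^3/\gamma^2,\ n^{O(1+\tau^2)})$-model.*

*Proof.* Put $B=\{i:x_i\ge\gamma\}$, $N=\{i:z_i\ge\gamma\}$ and $\Omega=B\cup N$. Let $T$ be the set of remaining indices, listed last, and put $\beta=2n/\gamma$. For $Y\in\mathcal S$, let $\bar Y$ be obtained by dividing the rows and the columns indexed by $N$ by $\sqrt\mu$. Write $X=X(\mu)$.

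We have $\tilde X_{ii}\ge\gamma$ on $B$ and $\tilde Z_{ii}\ge\gamma$ on $N$, and all diagonal entries of both matrices are at least $\mu$. Lemma 4.1 therefore gives

$$\beta^{-1}\operatorname{diag}(I_\Omega,0)\preceq\bar X\preceq\beta I. \tag{4.3}$$

For $Y\in\mathcal X$ define

$$q(Y)=\frac{1}{2\mu^2}\|\tilde Z^{1/2}Y\tilde Z^{1/2}\|_F^2,\qquad S(Y)=\bar Y_{TT}-\frac1{2\beta}\bar Y_{T\Omega}\bar Y_{\Omega T}.$$

If $T$ is empty, all terms involving $S$ are omitted. Lemma 4.1 gives $q(X)\le2n^2$. By (4.3) and a Schur complement, $S(X)\succeq\frac12\bar X_{TT}\succ0$.

The map $S$ is concave in the semidefinite order. Hence $q-\log\det S$ is strongly convex on $\{Y\in\mathcal X:S(Y)\succ0\}$, and it tends to infinity at the boundary of this set. Let $Y$ be its minimizer. By the implicit function theorem, $Y$ is continuous in $\mu$. We claim that $\bar X$ is comparable to $\operatorname{diag}(I_\Omega,S(Y))$.

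Stationarity in the direction $X-Y$, convexity of $q$ and concavity of $S$ give

$$q(X)-q(Y)\ge S(Y)^{-1}\bullet(S(X)-S(Y)).$$

Thus $q(Y)+S(Y)^{-1}\bullet S(X)\le3n^2$. In particular $\bar X_{TT}\preceq6n^2S(Y)$, and so

$$\bar X\preceq2\operatorname{diag}(\bar X_{\Omega\Omega},\bar X_{TT})\preceq2\operatorname{diag}(\beta I_\Omega,\,6n^2S(Y)). \tag{4.4}$$

For the reverse inequality, $q(Y)\le3n^2$ implies $\|\bar Y\|_F\le3n/\gamma\le2\beta$ and $Y\bullet\tilde Z\le3n^{3/2}\mu$. The first bound gives

$$\bar Y+4\beta\operatorname{diag}(I_\Omega,0)\succeq\begin{bmatrix}2\beta I&\bar Y_{\Omega T}\\ \bar Y_{T\Omega}&\bar Y_{TT}\end{bmatrix}\succeq\operatorname{diag}(0,S(Y)). \tag{4.5}$$

The second, together with $Y-X\perp Z(\mu)-\tilde Z$, gives

$$\bar Y\bullet\bar X^{-1}=Y\bullet Z(\mu)/\mu\le3n^{3/2}+n\le n\beta^2 .$$

Also $\operatorname{diag}(I_\Omega,0)\bullet\bar X^{-1}\le n\beta$ by (4.3). Taking the inner product of (4.5) with $\bar X^{-1}$, we find $\operatorname{diag}(0,S(Y))\bullet\bar X^{-1}\le5n\beta^2$. With (4.3), this yields

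$$\operatorname{diag}(I_\Omega,S(Y))\preceq6n\beta^2\bar X. \tag{4.6}$$

Let $K$ be the Cholesky factor of $S(Y)$, and put $G=\operatorname{diag}(I_B,\sqrt\mu I_N,K)$. By (4.4) and (4.6), the first condition for a model holds with $\Gamma=6n\beta^2=24n^3/\gamma^2$.

It remains to bound the degree. For any lower triangular $K$ with positive diagonal, let $Y(\mu,K)$ minimize the strictly convex quadratic function $q-(KK^T)^{-1}\bullet S$ over $\mathcal X$. By Cramer's rule, $Y(\mu,K)$ is rational of degree $n^{O(1)}$ in $(\mu,K)$. The equation

$$S(Y(\mu,K))=KK^T$$

is the stationarity condition for $q-\log\det S$, so it has exactly one such solution $K$. The graph of each entry of $\mathcal P_G,\hat B,\hat C$ is therefore defined by an existential formula whose only quantified variables are $\sqrt\mu$ and the entries of $K$. Theorem 2.3 gives the degree $n^{O(1+\tau^2)}$. □

From now on we use the parameter $s=\log(1/\mu)$. In this parameter a bounded algebraic function is nearly constant, except near a few points.

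**Lemma 4.4.** *Let $f:(0,1]\to[-1,1]$ be continuous and of degree at most $\Delta$. There is a set of at most $\Delta$ real numbers with the following property. On any interval in $[0,\infty)$ at distance at least $d$ from this set, $f(e^{-s})$ varies by at most $6\Delta e^{-d/\Delta}$.*

*Proof.* Write the equation of $f$ as $\sum_k\mu^kQ_k(f(\mu))=0$, and let $c_k=\max_{[-1,1]}|Q_k|$. Take the set of breakpoints of the piecewise linear function $s\mapsto\max_k(\log c_k-ks)$ on $\mathbb R$.

A single index $k$ attains this maximum on the given interval, enlarged by $d$ on both sides. On the interval itself we therefore have $c_je^{-js}\le e^{-d}c_ke^{-ks}$ for $j\ne k$. Consequently $|Q_k(f(e^{-s}))|\le\Delta e^{-d}c_k$ there.

The values of $f$ fill an interval, say of length $w>0$. Lagrange interpolation at $\Delta+1$ equally spaced points of its closure gives

$$c_k\le(\Delta+1)(2\Delta/w)^\Delta\,\Delta e^{-d}c_k .$$

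Since $(\Delta(\Delta+1))^{1/\Delta}\le3$, the bound on $w$ follows. □

We now transfer this property from the model to the path. Write $u\lesssim v$ for $u\le(n\Gamma\Delta)^{O(1)}v$.

**Theorem 4.5.** *Suppose that there is a $(\Gamma,\Delta)$-model. Then there is a set $\mathcal E$ of $O(n^4\Delta)$ real numbers, containing $0$, such that the following hold for $s\ge0$ and $d=\operatorname{dist}(s,\mathcal E)$.*

(a) *If $|s'-s|\le d/2$, then $\|V(s')-V(s)\|_F\lesssim e^{-d/(2\Delta)}$.*

(b) *If the model is* (4.2) *and $d\ge2$, then $\|V(s)-V(s)^2\|_F\lesssim e^{-d/(4\Delta)}$.*

*Proof.* By (4.1), the entries of $\mathcal P_G,\hat B,\hat C$ are bounded by $\sqrt n\,\Gamma$. Divide each by this number and apply Lemma 4.4. Let $\mathcal E$ consist of $0$ and all the resulting points. For the model (4.2), include also the numbers $\log(1/x_i)$ with $x_i>0$.

Put $\rho=e^{-d/(2\Delta)}$, and let primes denote values at $s'$. Between $s$ and $s'$, each of $\mathcal P_G,\hat B,\hat C$ changes by $\lesssim\rho$. Subtracting the two copies of (4.1) gives

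$$\|(\mathrm{Id}-\mathcal P_G)(W'-W)\|_F\lesssim\rho,\qquad \|\mathcal P_G(W^{-1}-W'^{-1})\|_F\lesssim\rho .$$

We have $W^{-1}-W'^{-1}=W^{-1}(W'-W)W'^{-1}$. Splitting the inner product below along the range and kernel of $\mathcal P_G$, we obtain

$$\Gamma^{-2}\|W'-W\|_F^2\le(W'-W)\bullet(W^{-1}-W'^{-1})\lesssim\rho\,\|W'-W\|_F .$$

Thus $\|W'-W\|_F\lesssim\rho$.

Let $R$ be the Cholesky factor of $W$, so that $F=GR$. Its differential is $R\operatorname{low}(R^{-1}\,dW\,R^{-T})$, which has norm $\lesssim\|dW\|_F$ on the convex set $\Gamma^{-1}I\preceq W\preceq\Gamma I$. Hence

$$\|R'-R\|_F\lesssim\rho. \tag{4.7}$$

Now $R'V'R'^T$ lies in the range of $\mathcal P_{G'}$, and $R'^{-T}(I-V')R'^{-1}$ lies in its kernel. Replacing $R'$ by $R$ and $\mathcal P_{G'}$ by $\mathcal P_G$ shows that $V'$ is within distance $\lesssim\rho$ of the range of $\mathcal P_F$. In the same way, $I-V'$ is within distance $\lesssim\rho$ of the kernel of $\mathcal P_F$. Part (a) follows from

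$$V-V'=\mathcal P_F(I-V')-(\mathrm{Id}-\mathcal P_F)V' .$$

For (b), note that Lemma 3.1 implies

$$\frac{dF}{ds}=-F\operatorname{low}(V). \tag{4.8}$$

So $\log F_{ii}^2$ has derivative $-V_{ii}$. On $[s,s+1]$ the derivative of $\log G_{ii}^2$ is a constant $-\pi_i$ with $\pi_i\in\{0,1\}$. Since $F_{ii}=G_{ii}R_{ii}$, (4.7) shows that the mean of $V_{ii}$ over this interval is within $\lesssim\rho$ of $\pi_i$. By (a), so is $V_{ii}(s)$.

With $\Pi=\operatorname{diag}(\pi_i)$, the identity (3.1) gives

$$\|V-\Pi\|_F^2=\sum_i(1-2\pi_i)(V_{ii}-\pi_i)\lesssim\rho .$$

As $\Pi^2=\Pi$, part (b) follows. □

## 5. A predictor-corrector algorithm with extrapolation

Theorem 4.5 suggests two predictors. If $V$ is nearly a projector, the path is nearly straight and the tangent is accurate. If $V$ is only nearly constant, then by (4.8) equally spaced samples of the path nearly satisfy a linear recurrence, which can be fitted and continued. The second predictor adapts minimal polynomial extrapolation [8], with a regularization as in [19].

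Put

$$p=n^2+1,\qquad \theta=1-\frac1{8\lceil\sqrt n\,\rceil},\qquad h=\log(1/\theta).$$

Then $1/h=O(\sqrt n)$ and $e^{2h\sqrt n}\le2$.

**Algorithm PC($\epsilon$).** Given $(X^0,\mu_0)$ as in Assumption 2.2 and $0<\epsilon\le\mu_0/4$, set $X=X^0$ and $k=0$. While $\mu:=\theta^k\mu_0>\epsilon$, perform the following iteration.

*Correctors.* Let $r$ be the least integer with $2^r\ge5p(k+1)$, and put $X_{-1}=X$. For $j=0,\dots,p$, obtain $X_j$ from $X_{j-1}$ by $r$ corrector steps for $\theta^j\mu$.

*Predictors.* For every power of two $i$ with $p<i\le k$, form two trial points.

- The *tangent point* is $X_0-(1-\theta^i)D$, where $D\in\mathcal L$ minimizes $\|D-X_0\|_{X_0}$.
- For the *extrapolated point*, put $\lambda=2^{-4pi}$. Find the monic polynomial $a(z)=\sum_{j=0}^pa_jz^j$ of degree $p$, with $a(1)=0$, that minimizes
$$\Bigl\|\sum_ja_jX_j\Bigr\|_{X_0}^2+\lambda^2\sum_ja_j^2. \tag{5.1}$$
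If $\sum_{j<p}w_jz^j$ is the remainder of $z^i$ modulo $a$, the trial point is $\sum_jw_jX_j$.

*Update.* A trial point $\hat X$ is *acceptable* if $\hat X\succ0$ and $\delta(\hat X,\theta^i\mu)\le1/2$. Choose an acceptable point with the largest $i$. If there is none, take $i=p$ and $\hat X=X_p$. Set $X=\hat X$ and $k=k+i$.

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, Algorithm PC($\epsilon$) keeps $X$ strictly feasible with $\delta(X,\mu)\le1/2$, and stops after $O(\sqrt n\log(\mu_0/\epsilon))$ iterations. Each iteration uses a number of arithmetic operations $(+,-,\times,/)$ and comparisons that is polynomial in $n$ and $\log\log(\mu_0/\epsilon)$.*

*Proof.* By (2.1) and induction, every run of correctors starts with $\delta\le1/2$ and ends with

$$\delta(X_j,\theta^j\mu)\le2^{-5p(k+1)}. \tag{5.2}$$

Both trial points lie in $\mathcal X$; for the second, $a(1)=0$ implies $\sum_jw_j=1$. The index $k$ increases in each iteration, and $k<\log(\mu_0/\epsilon)/h$ at the start of each.

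Squared local norms are rational functions, and all the minimizations are solutions of linear systems. The powers of scalars and the remainder of $z^i$ are computed by repeated squaring. □

## 6. Convergence analysis

Fix an iteration and a power of two $i$ with $p<i\le k$. Put $s=kh$ and $\xi=2^{-5pi}$. The algorithm is invariant under congruences and under a common scaling of $C$ and $\mu$. In the next two lemmas we may therefore apply the congruence by $F(s)^{-1}$ and assume that $\mu=1$ and $F(s)=X(\mu)=Z(\mu)=I$. This does not change $V$.

By (3.1) and (4.8), we have $\|F(s+u)^{\pm1}\|\le e^{u\sqrt n}$ for $u\ge0$. Together with (2.1) and (5.2), this gives

$$2^{-j}I\preceq X(\theta^j)\preceq2^jI\quad(j\ge0),\qquad \|X_j-X(\theta^j)\|_F\le2^{j+2}\xi\quad(0\le j\le p). \tag{6.1}$$

**Lemma 6.1.** *If $\|V(s)-V(s)^2\|_F\le\xi$, then the tangent point is acceptable.*

*Proof.* The matrix $X_0^{-1}(X_0-D)X_0^{-1}$ lies in $\mathcal L^\perp$. Since $\|X_0-I\|_F\le4\xi$ and $\|X_0-D\|_{X_0}\le\sqrt n$, it differs from $I-D$ by at most $16\sqrt n\,\xi$. Projecting onto $\mathcal L$ gives $\|V-D\|_F\le16\sqrt n\,\xi$.

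Put $t=\theta^i\ge2^{-i}$. The tangent point $\hat X$ is within $20\sqrt n\,\xi$ of $I-(1-t)V$. The eigenvalues of $V$ lie in $[-\xi,1+\xi]$, so $\hat X\succeq(t-21\sqrt n\,\xi)I\succ0$.

The matrix $\hat Z=I-(1-t)(I-V)$ belongs to $C+\mathcal L^\perp$, has norm at most $2$, and satisfies

$$(I-(1-t)V)\hat Z=tI+(1-t)^2(V-V^2).$$

A symmetric matrix has the least Frobenius norm in its similarity class. Therefore

$$\delta(\hat X,t)\le\|I-\hat X\hat Z/t\|_F\le41\sqrt n\,2^i\xi\le1/2 .\qquad\square$$

**Lemma 6.2.** *If $\|V(s')-V(s)\|_F\le\xi$ for $s\le s'\le s+ih$, then the extrapolated point is acceptable.*

*Proof.* Put $H=-\operatorname{low}(V(s))$, and let $\mathcal H$ be the operator $Y\mapsto e^{hH}Ye^{hH^T}$ on $\mathbb R^{n\times n}$. Its norm is at most $2$. Variation of constants in (4.8) gives

$$\|F(s+u)-e^{uH}\|_F\le u\xi e^{u\sqrt n}\qquad(0\le u\le ih).$$

Setting $Y_j=\mathcal H^jI$ and using (6.1), we obtain

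$$\|X(\theta^j)-Y_j\|_F\le4^j\xi\quad(j\le i),\qquad \|X_j-Y_j\|_F\le2\cdot4^p\xi\le\lambda\quad(j\le p). \tag{6.2}$$

Let $a^*$ be $z-1$ times the characteristic polynomial of $\mathcal H$. It is admissible in (5.1) and annihilates $\mathcal H$. The sum $\|a^*\|_1$ of the absolute values of its coefficients is at most $3^p$. The norms $\|\cdot\|_{X_0}$ and $\|\cdot\|_F$ agree within a factor $2$. By (6.2), the value of (5.1) at $a^*$ is thus at most $(3^{p+1}\lambda)^2$.

The same bound holds for the minimizer $a$. Using (6.2) again, and writing $\alpha=8^p$, we conclude that

$$\|a\|_1\le\sqrt{p+1}\,3^{p+1}\le\alpha,\qquad \|a(\mathcal H)I\|_F\le(2\cdot3^{p+1}+\|a\|_1)\lambda\le\alpha\lambda .$$

Let $w^{(l)}$ be the remainder of $z^l$ modulo $a$. Then $w^{(l+1)}=zw^{(l)}-g_la$, where $g_l$ is the coefficient of $z^{p-1}$ in $w^{(l)}$. The terms of degree $p$ cancel, so $\|w^{(l)}\|_1\le\alpha^l$ by induction. The errors $E_l=w^{(l)}(\mathcal H)I-Y_l$ satisfy

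$$E_0=0,\qquad E_{l+1}=\mathcal HE_l-g_l\,a(\mathcal H)I .$$

A second induction gives $\|E_l\|_F\le2\alpha^l\lambda$. For the extrapolated point $\hat X$, it follows that

$$\|\hat X-X(\theta^i)\|_F\le\alpha^i\lambda+2\alpha^i\lambda+4^i\xi\le4\alpha^i\lambda .$$

By (6.1), the distance in the local norm at $X(\theta^i)$ is at most $2^{i+2}\alpha^i\lambda\le1/2$. Hence $\hat X\succ0$. Choosing $Z=Z(\theta^i)$ in the definition of $\delta$ gives $\delta(\hat X,\theta^i)\le1/2$. □

These lemmas show that the step length is proportional to the distance from $\mathcal E$. This is what produces a double logarithm.

**Lemma 6.3.** *If the normalized problem has a $(\Gamma,\Delta)$-model, then Algorithm PC($\epsilon$) stops within*

$$(n\Delta)^{O(1)}\bigl(\log\Gamma+\log\log(\mu_0/\epsilon)\bigr)$$

*iterations. For the model* (4.2), *this remains true if the extrapolated points are omitted.*

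*Proof.* Let $d=\operatorname{dist}(s,\mathcal E)$ at the start of an iteration. Since $0\in\mathcal E$, we have $d\le s\le k$. There is a threshold

$$d_0=O(p^2\Delta+\Delta\log(n\Gamma\Delta))$$

such that, for $d\ge d_0$, both bounds in Theorem 4.5 are at most $e^{-d/(8\Delta)}$, and $d>80p^2\Delta$.

Suppose that $d\ge d_0$, and let $i$ be the largest power of two not exceeding $d/(40p\Delta)$. Then

$$p<i\le k,\qquad ih\le d/2,\qquad e^{-d/(8\Delta)}\le2^{-5pi}.$$

Lemma 6.2 applies, and for the model (4.2) so does Lemma 6.1. Hence the iteration increases $s$ by at least $\nu d$, where $\nu=h/(80p\Delta)$.

Assign each iteration to a nearest point of $\mathcal E$. Every iteration increases $s$ by at least $h$, so each point receives at most $2d_0/h+1$ iterations with $d<d_0$. Among the other iterations assigned to that point, $d$ is multiplied by at most $1-\nu$ from one to the next while the point is approached. After the point is passed, $d$ is multiplied by at least $1+\nu$. As $1\le d\le\log(\mu_0/\epsilon)$, there are $O(\nu^{-1}\log\log(\mu_0/\epsilon))$ such iterations. Summing over $\mathcal E$ proves the lemma. □

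We now return to the original coordinates.

**Theorem 6.4.** *Let Assumptions 2.1 and 2.2 hold, and suppose that $\|X(\mu)-X(0)\|_F\le\kappa\mu$ for $0<\mu\le\mu_0$. Then Algorithm PC($\epsilon$), with or without the extrapolated points, stops within*

$$n^{O(1)}\bigl(\log(2+\kappa\chi)+\log\log(\mu_0/\epsilon)\bigr)$$

*iterations. In particular, fix arbitrary strictly feasible constraints and perturb the objective as in Theorem 3.4. Outside an event of probability at most $\eta$, the number of iterations is at most*

$$n^{O(1)}\Bigl(\log\bigl(2+\tfrac{\chi}{\sigma\eta}\bigr)+\log\log\tfrac{\mu_0}{\epsilon}\Bigr)$$

*for every start satisfying Assumption 2.2 and every $0<\epsilon\le\mu_0/4$.*

*Proof.* After the normalization of Section 4, the hypothesis of Lemma 4.2 holds with $X^*=X(0)$ and constant $\kappa\|Z(\mu_0)\|\le2\kappa\chi$. Apply Lemma 6.3. For the second statement, Assumption 2.2 implies that (D) is strictly feasible. So (3.2) applies, and the logarithm of $n^{cn^2}$ is polynomial in $n$. □

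**Theorem 6.5.** *Let Assumptions 2.1 and 2.2 hold. Suppose that, for some optimal pair, $X^*+Z^*$ has at most $\tau$ eigenvalues below $\gamma>0$. Then Algorithm PC($\epsilon$) stops within*

$$n^{O(1+\tau^2)}\bigl(\log(2+\chi/\gamma)+\log\log(\mu_0/\epsilon)\bigr)$$

*iterations.*

*Proof.* Since $X^*Z^*=0$, the two matrices together have at least $n-\tau$ eigenvalues that are at least $\gamma$. The normalization applies a congruence by $X(\mu_0)^{-1/2}$ to $X^*$, and one by $Z(\mu_0)^{-1/2}$ to $Z^*$. Each ordered eigenvalue is thereby divided by at most $2\chi$. Apply Lemma 4.3 with $\min(1,\gamma/(2\chi))$ in place of $\gamma$, and then Lemma 6.3. □

For example, the hypothesis holds whenever $Z^*$ alone has at most $\tau$ eigenvalues below $\gamma$. Thus low rank problems with a gap in the spectrum of the dual slack are covered, with no assumption on the nonzero eigenvalues of $X^*$.

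## 7. Finite termination

The entries of $X(0)$ are in general irrational, so rational operations cannot output them. Exact questions about $X(0)$ can still be decided once the accuracy is doubly exponential, and the bounds of Section 6 make that accuracy affordable.

**Theorem 7.1.** *Let the input, of bit length $L$, consist of a rational SDP, a rational start satisfying Assumption 2.2, and a rational affine function $f$ on $\mathcal S$. There is an algorithm, using arithmetic operations and comparisons, that always finds the rank of $X(0)$ and the sign of $f(X(0))$. Its number of operations is*

(a) *polynomial in $L$ and $\log(2+\kappa)$ under the error bound assumed in Theorem 6.4;*

(b) *$n^{O(1+\tau^2)}$ times a polynomial in $L$ and $\log(2+1/\gamma)$ under the hypothesis of Theorem 6.5.*

*In particular, for arbitrary constraints and an objective perturbed on a rational grid as in Theorem 3.4, it is polynomial in $L$ and $\log(2+1/(\sigma\eta))$ outside an event of probability at most $\eta$.*

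*Proof.* Let $g$ be $f$ or a coefficient of the characteristic polynomial. The signs of the latter at $X(0)$ determine the rank.

The number $g(X(0))$ is defined by a formula with $O(1)$ quantifier blocks, in which the number of variables, the degrees and the coefficient lengths are polynomial in $L$. By Theorem 2.3, it is a root of a nonzero integer polynomial whose coefficients have $2^{L^{O(1)}}$ bits. Cauchy's root bound gives a polynomial $q_1(L)$ such that

$$g(X(0))=0\quad\text{or}\quad|g(X(0))|>3\zeta,\qquad\text{where }\zeta=2^{-2^{q_1}} .$$

Consider the set of $\epsilon\in(0,\mu_0/4]$ such that $|g(X)-g(X(0))|\le\zeta$ whenever $\mu\le\epsilon$ and $\delta(X,\mu)\le\epsilon$. By convergence of the path and (2.1), it is a nonempty interval with left endpoint $0$. It is defined by a formula of the same kind, in which $q_1$ further variables express $\zeta$ by repeated squaring. The same root bound, applied to its right endpoint, shows that it contains $\epsilon=2^{-2^{q_2}}$ for a polynomial $q_2(L)$.

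Run Algorithm PC($\epsilon$) with this value, apply $q_2$ more corrector steps, and compare $g(X)$ with $\pm2\zeta$. This determines the sign of $g(X(0))$. Since $\log(2+\chi)$ and $\log\log(\mu_0/\epsilon)$ are polynomial in $L$, the operation counts follow from Theorems 5.1, 6.4 and 6.5. □

Taking $f(X)=C\bullet X-t$ compares the optimal value exactly with a rational number $t$. A Turing machine with a PosSLP oracle simulates the algorithm with polynomial overhead [4]. The next result shows that neither setting makes the sign problem easier than PosSLP. The encoding of circuits by $2\times2$ blocks is due to [21]; we add stability under perturbation of the objective.

**Theorem 7.2.** *From a circuit over $\{+,-,\times\}$ computing an integer $N$ from the constant $1$, one can construct in polynomial time rational constraints, an objective $C^0$, a start $(X^0,\mu_0)$, a number $\sigma>0$ and an affine function $f$ with the following property. For every $C$ whose entries are within $\sigma$ of those of $C^0$, Assumption 2.2 holds, some optimal pair satisfies $X^*+Z^*\succeq I/4$, and $f(X(0))$ has the sign of $N$.*

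*Proof.* Represent the value of each gate as $a/b$ with $|a|\le1$ and $0<b\le1$. Sums and differences are represented by $((ab'\pm a'b)/2,\ bb'/2)$, and products by $(aa',bb')$. Express each multiplication through

$$xy=\bigl(\tfrac{x+y}2\bigr)^2-\bigl(\tfrac{x-y}2\bigr)^2 .$$

This gives numbers $v_j=\ell_j(v_1,\dots,v_{j-1})^2$ for $1\le j\le k$, and an affine function $f$ for which $f(v)$ has the sign of $N$. Each $\ell_j$ is affine, its linear part has $1$-norm at most $2$, and $|\ell_j(v)|\le1$.

Let $\mathcal X$ consist of the block diagonal matrices $X[y]$, $y\in\mathbb R^k$, with blocks

$$\begin{bmatrix}1&\ell_j(y)\\ \ell_j(y)&y_j\end{bmatrix}.$$

Feasibility means that the concave functions $g_j(y)=y_j-\ell_j(y)^2$ are nonnegative.

Put $\mu_0=2^{-ck}$ for a sufficiently large integer $c$, and $\sigma=\mu_0^2$. Choose integer multiples $y^0_j$ of $\mu_0$ successively so that $\mu_0\le g_j(y^0)<2\mu_0$. Induction gives $\|y^0-v\|_\infty\le5^k\mu_0$. Set $X^0=X[y^0]$ and $C^0=\mu_0(X^0)^{-1}$. Then $\delta(X^0,\mu_0)\le n\sigma\|X^0\|/\mu_0\le1/4$ for every $C$ in question.

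The gradient of $y\mapsto C^0\bullet X[y]$ is $\sum_j\lambda_j\nabla g_j(y^0)$, with $\lambda_j=\mu_0/g_j(y^0)\in(1/2,1]$. The vectors $\nabla g_j(v)$ form a unit triangular matrix whose inverse has entries at most $5^k$ in absolute value. Hence the gradient of $y\mapsto C\bullet X[y]$ equals $\sum_j\lambda_j'\nabla g_j(v)$, where

$$|\lambda_j'-\lambda_j|\le2^{O(k)}\mu_0\le1/4 .$$

Thus $v$ satisfies the optimality conditions with all multipliers at least $1/4$. Every optimal $y$ then has $g_j(y)=0$ for all $j$, which forces $y=v$. So $X(0)=X[v]$.

Finally, the blocks $\lambda'_j(-\ell_j(v),1)^T(-\ell_j(v),1)$ form an optimal dual slack $Z^*$, and $X[v]+Z^*\succeq I/4$. □

## 8. Conclusions

For every strictly feasible system of constraints and most objectives, the primal error bound of Luo, Sturm and Zhang holds along the whole central path with a constant that does not depend on the constraints. From a well centered start, this gives an iteration bound that is polynomial in the dimension and doubly logarithmic in the accuracy. A bound of the same form holds for unperturbed problems of fixed complementarity defect, with logarithmic dependence on the level $\gamma$.

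All operation counts assume exact arithmetic, and we have not optimized the exponents. The results give no polynomial bound when the objective and the defect are both unrestricted. In particular, they leave open the question of [21] whether general SDP feasibility lies in NP relative to PosSLP. It would also be useful to know whether the exponent $\tau^2$ in Theorem 6.5 can be lowered.
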